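# Online Learning with Bursty Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback graph specifies which losses a learner sees after choosing an expert. If each edge works with probability at least $\epsilon$, independently over time, the optimal regret is of order $\sqrt{\alpha T/\epsilon}$, where $\alpha$ is the independence number. Communication links, however, fail in bursts. This paper lets every edge follow a two-state Markov chain with memory $\tau$. For every graph with self-loops, and every horizon beyond a polynomial threshold, the minimax regret is proved to be $\sqrt{\Gamma T}$ up to logarithmic factors, where

$$\Gamma=\beta+\frac{\alpha}{\epsilon+(\epsilon m)^2}+\frac m\epsilon,\qquad m=\min\{\tau,1/\epsilon\},$$

and $\beta$ is the size of the largest induced subgraph with out-degrees at most $1/\epsilon$. Hence memory can remove the entire cost of unreliable edges on some graphs, and square it on others. The leading term stops depending on $\tau$ once $\tau\ge1/\epsilon$. If the environment can react to the learner's observations, the rate is instead $\sqrt{(\alpha+\tau)T/\epsilon}$.

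## 1 Introduction

In prediction with expert advice, a learner repeatedly follows one of $K$ experts and is compared with the best of them. Mannor and Shamir (2011) described its observations by a directed graph: choosing an expert reveals the losses of its out-neighbors. When all self-loops are present, the optimal regret over a long horizon $T$ is $\tilde\Theta(\sqrt{\alpha T})$ (Alon et al., 2015, 2017).

Ghari and Shen (2021) made the graph uncertain. Each edge of a nominal graph, self-loops included, works only with some probability $p_{ij}\ge\epsilon$. Their algorithm Exp3-IP, which knows the probabilities, has regret $\tilde{\mathcal O}(\sqrt{\alpha T/\epsilon})$. Esposito et al. (2022) proved a matching lower bound and attained this rate with unknown probabilities. Ghari and Shen motivate the model by wireless sensors and justify their estimators by the mean ergodicity of the edge processes. Both analyses, however, take these processes to be independent over time, whereas the classical model of an unreliable link is a two-state Markov chain (Gilbert, 1960).

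Other work treats different kinds of variation. Cohen et al. (2016) and Kocák et al. (2016) let an adversary vary the graph or its density. Chakraborty et al. (2026) use Markovian edges to restrict the learner's moves. Results on delayed feedback (Weinberger and Ordentlich, 2002) and on Markovian data (Duchi et al., 2012) suggest that memory $\tau$ should cost $\sqrt{\tau T}$.

This paper determines how far the rate $\sqrt{\alpha T/\epsilon}$ moves, in both directions, when the edges keep their probabilities but acquire memory. To our knowledge, no minimax rate was known for $\tau>1$. The guess $\sqrt{\tau T}$ turns out to be right only for reactive environments. For a loss sequence fixed in advance:

- On a fixed graph with fixed $\epsilon$, the regret is $\tilde\Theta(\sqrt T+\tau)$ for all $\tau\le T$.
- With many experts and only self-loops, long bursts reduce the regret from $\sqrt{KT/\epsilon}$ to $\sqrt{KT}$. This is below the lower bound for independent edges.
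- On the complete graph, long bursts raise it from $\sqrt{T/\epsilon}$ to $\sqrt T/\epsilon$.

## 2 Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed nominal graph on $\mathcal V=[K]$, with $K\ge2$. Each edge has a state $X_{ij}(t)\in\{0,1\}$, called off or on. In round $t$ the learner chooses $I_t$ and incurs $\ell_t(I_t)$. It observes $(j,\ell_t(j))$ whenever $(I_t,j)\in\mathcal E$ and $X_{I_tj}(t)=1$. It thereby learns the states of the edges leaving $I_t$. Fix $\epsilon\in(0,1/2]$ and $\tau\ge1$, and assume the following.

**(a1)** All losses lie in $[0,1]$.

**(a2)** $\mathcal E$ contains all self-loops, and every edge has a probability $p_{ij}\ge\epsilon$.

**(a3)** The edges evolve independently, starting from $X_{ij}(1)\sim\mathrm{Ber}(p_{ij})$. In each later round the state is redrawn from $\mathrm{Ber}(p_{ij})$ with probability $1/\tau$, and is kept otherwise.

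The learner knows $\mathcal G$, $\{p_{ij}\}$, $\tau$ and $T$. Thus $\tau=1$ is the informative setting of Ghari and Shen with a static graph. The regret is

$$\max_{j}\ \mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(j)\big).$$

Two cases are studied: i) *reactive environments*, where $\ell_t$ may depend on the learner's earlier choices and observations; and ii) *oblivious environments*, where all losses are fixed in advance.

Let $\alpha$ be the independence number of $\mathcal G$, ignoring loops and orientations. Let $\beta$ be the largest size of a set $S$ in which every vertex has at most $1/\epsilon$ out-neighbors in $S$, counting itself. This is a directed version of the $k$-independence number of Fink and Jacobson (1985). Turán's theorem gives $\alpha\le\beta\le2\alpha/\epsilon$. Put

$$m=\min\{\tau,1/\epsilon\},\qquad \Gamma=\beta+\frac{\alpha}{\epsilon+(\epsilon m)^2}+\frac m\epsilon. \tag{1}$$

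Unless stated otherwise, $\mathcal O$, $\Omega$ and $\lesssim$ hide only absolute constants. A tilde also hides powers of $\ln(KT)$.

## 3 Online Learning with Bursty Feedback Graphs in Reactive Environments

Suppose that edge $(i,j)$ was last inspected $\delta$ rounds ago. The edges are independent Markov chains, and inspections depend only on earlier observations. Hence the conditional probability that the edge is now on is

$$p_{ij,t}=p_{ij}+(1-1/\tau)^{\delta}\big(X_{ij}(t-\delta)-p_{ij}\big)\ \ge\ \frac\epsilon2\min\{1,\delta/\tau\}. \tag{2}$$

For an edge never inspected, $\delta=\infty$ and $p_{ij,t}=p_{ij}$. The natural adaptation of Exp3-IP uses these probabilities in its importance weights.

> **Algorithm 1: Exp3 with conditional probabilities.** Start from the uniform distribution $w_1$. For $t=1,\dots,T$:
> 1. Draw $I_t$ from $\pi_t=(1-\frac1{2T})w_t+\frac1{2KT}\mathbf 1$.
> 2. Set $q_{j,t}=\sum_{i:(i,j)\in\mathcal E}\pi_{i,t}p_{ij,t}$ and $\hat\ell_t(j)=\ell_t(j)\mathbb 1\{j\text{ is observed}\}/q_{j,t}$.
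> 3. Set $w_{j,t+1}\propto w_{j,t}\exp(-\eta\hat\ell_t(j))$.

**Theorem 1.** *Under (a1)–(a3), Algorithm 1 with $\eta=\sqrt{\epsilon/((\alpha+\tau)T)}$ has regret*
$$\mathcal O\Big(\sqrt{(\alpha+\tau)T/\epsilon}\,\ln(KT)\Big)$$
*in every reactive environment. Conversely, let all $p_{ij}=\epsilon$ and $T\ge(K\tau/\epsilon)^3$. Then, on every nominal graph, every learner has regret $\Omega(\sqrt{(\alpha+\tau)T/\epsilon})$ in some reactive environment.*

The proof is in Appendix A. In this setting memory never improves the rate, and its cost grows without bound. Both statements fail for oblivious environments.

## 4 Online Learning with Bursty Feedback Graphs in Oblivious Environments

### 4.1 Lower Bound

**Theorem 2.** *Let all $p_{ij}=\epsilon$ and $T\ge K^3/\epsilon^8$. For every nominal graph and every $\tau\ge1$, every learner has regret $\Omega(\sqrt{\Gamma T/\ln K})$ on some fixed loss sequence.*

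The proof is in Appendix B. It adds to all competitive experts a common random offset that is constant over blocks of rounds. Hiding a gap under a common drift is an idea from lower bounds for switching costs (Dekel et al., 2014). Here the offset makes repeated observations of one expert nearly useless, unless a second expert is seen in the same block. The need for two working edges produces the square in (1).

### 4.2 Duel-based Approach

A learner that finds a working edge would like to keep using it. The resulting estimates are strongly correlated, and mirror descent pays for the square of their sum. That square consists of individual squares and cross terms.

Suppose the conditional mean of each estimate is a known combination of *differences* of losses. Then each cross term equals, in expectation, the gain from moving a little probability between experts. By making this move, called a *bet*, the learner earns the cross terms back. The underlying identity is the one by which gradient descent earns a quadratic reward in unconstrained linear games (see Streeter and McMahan, 2012).

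Time is divided into epochs of $B=\lceil2\tau\ln(KT)+K^2/\epsilon^2\rceil$ rounds. Consider one epoch, with rounds $t=1,\dots,B$ and a fixed distribution $w$ whose entries are at least $1/(KT)$. Assume $\tau\ge\max\{6,\epsilon^{-1/2}\}$, since Algorithm 1 will cover the other case. For a vector $x$ indexed by a set $A$, let $\bar x$ be its average and let $\|x\|_A^2=|A|^{-1}\sum_{j\in A}x_j^2$.

**Groups.** The following lemma is proved in Appendix C.

**Lemma 3.** *For every nonempty $W\subseteq\mathcal V$ there are an integer $d\ge1$, a set $U_0\subseteq W$ with $|U_0|\ge|W|/4$, and edges $F\subseteq\mathcal E\cap(W\times U_0)$ with the following properties. In $F$, every vertex of $U_0$ has in-degree $d$ and every vertex of $W$ has out-degree at most $4d$. Moreover,*
$$|W|\le4d\alpha,\qquad |W|\le16\beta\max\{1,d\epsilon\}. \tag{3}$$

Sort the experts into levels $\{j:2^{-l-1}<w_j\le2^{-l}\}$. In each level, repeatedly apply Lemma 3 to the set $W$ of experts not yet grouped. Split each $U_0$ into two parts whose sizes differ by at most one. Each part $U$ is a *group*, the other part $U'$ is its *partner*, and both inherit $W$, $d$ and $F$. A singleton $U_0$ is a group that is its own partner. Then $|U|\ge|W|/12$ and $|U'|\ge|U|/2$. The number of groups is at most
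$$Q=2(1+\log_2(KT))(1+\log_{4/3}K).$$

**Trackers.** A tracker for a set $A$ works in a prescribed set of *active* rounds. In each of them it proposes an expert $J_t$ and coefficients $a_t(j)\ge0$ for $j\in A$. It records its private random choices and the states of edges entering $A$, the latter only in rounds in which it controls the play. Define

$$u_t(j)=a_t(j)X_{J_tj}(t),\qquad c_t(j)=\mathbb E[u_t(j)\mid\text{the tracker's record before round }t],$$

with $X_{ij}=0$ for non-edges. The vector $c_t$ is computed from (2), applied to this record. Three trackers are used.

- *Fixed.* Draw $J$ uniformly from $A$ once. Set $J_t=J$ and $a_t(j)=|A|\mathbb 1\{j=J\}/p_{jj}$.
- *Fresh.* Draw $J_t$ uniformly from $A$ in each round. Set $a_t(j)=|A|\mathbb 1\{j=J_t\}/p_{jj,t}$, with $p_{jj,t}$ computed from the record.
- *Searching.* Here $A$ is a group and $s=\min\{|W|,\lfloor\tau/6\rfloor\}$. Before each active segment of at most $s$ rounds, the tracker controls $s$ search rounds, as follows.

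In the search rounds it plays a uniformly random list of $s$ distinct experts of $W$. On playing $i$, it marks each working edge $(i,j)\in F$ with $j\in A$ with probability $\epsilon/p_{ij}$. It also adds dummy edges at $i$, bringing the number of candidate edges to $4d$, and marks each dummy with probability $\epsilon$. Let $N_i$ count the marks at $i$, and let $N=\sum_iN_i$. The tracker selects $J=i$ with probability $N_i/N$, or uniformly from the list if $N=0$. Throughout the active segment, $J_t=J$ and

$$a_t(j)=\frac{|W|}{sd\epsilon}\cdot\frac N{N_J}\cdot\frac1{r_t(j)}\quad\text{if }(J,j)\text{ is marked},\qquad a_t(j)=0\quad\text{otherwise}. \tag{4}$$

Here $r_t(j)$ is the transition probability of edge $(J,j)$ from on, at the time of marking, to on at time $t$.

**Duels.** A duel of $A$ against a disjoint set $A'$ runs a tracker for each set, with the same active rounds. Primes refer to the second tracker. Let $\nu$ be uniform on $A\cup A'$.

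In each active round, draw $\xi_t$ uniformly from $\{1,2,3\}$. Play $J_t$ if $\xi_t=1$, play $J'_t$ if $\xi_t=2$, and bet if $\xi_t=3$. Observations from bets are discarded. The output for $j\in A$ is

$$y_t(j)=3\,\mathbb 1\{\xi_t=1\}\,\bar c'_t\,u_t(j)\ell_t(j)-3\,\mathbb 1\{\xi_t=2\}\,\frac{c_t(j)}{|A'|}\sum_{i\in A'}u'_t(i)\ell_t(i). \tag{5}$$

It involves only observed losses. In inactive rounds the output is zero, and the play is drawn from $\nu$ unless a tracker is searching.

**Tests.** Each group $U$ has up to two tests. A test lasts one epoch and has outputs indexed by $U$.

*Outer test.* Draw $j'$ uniformly from $U'$ and draw $i\sim w$. If $i=j'$, play $i$ throughout and output zero. Otherwise duel $\{j'\}$ against $\{i\}$ with all rounds active, and copy the output to every coordinate of $U$. Use fresh trackers if $\tau<1/\epsilon$, and fixed trackers otherwise.

*Inner test, defined when $U'\neq U$.* Duel $U$ against $U'$. If $|W|\le\tau<1/\epsilon$, use fresh trackers with all rounds active. Otherwise, cut the epoch into segments of $s$ rounds, the last possibly shorter. Draw $\phi$ uniformly from $\{0,1,2,3\}$ and multiply all outputs by $4$.

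- If $\phi=3$, segments 1 and 2 are active and the trackers are fixed.
- If $\phi<3$, the segments $k\ge3$ with $k\equiv\phi\pmod 3$ are active. Both trackers are searching, one in segment $k-2$ and the other in segment $k-1$.

Let $\mathcal F_{t-1}$ contain the test's initial random choices, the earlier $\xi$'s and both records. Put $\Lambda=8K/\epsilon^2$, and write $\ell_t(U')$ for the average loss on $U'$. The next lemma is proved in Appendix D.

**Lemma 4.** *Suppose the edge trajectories in the epoch are stationary and independent of $w$. Each test of $U$ has the following properties.*

1. *For $j\in U$, the mean of $y_t(j)$ is $\ell_t(j)-\ell_t(U')$ in the inner test, and $\ell_t(U')-\langle w,\ell_t\rangle$ in the outer test.*
2. *$\mathbb E[y_t\mid\mathcal F_{t-1}]=M_t\ell_t$ for a matrix $M_t$ that is known before round $t$ and satisfies $M_t\mathbf 1=0$. This matrix vanishes in inactive rounds and outside the columns of the dueling experts. All entries of $M_t$ and $y_t$ are at most $12\Lambda^2$ in absolute value.*
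3. *$\sum_{t\le B}\mathbb E\|y_t\|_U^2\lesssim B\,\Gamma\ln K$.*
4. *If all bets were drawn from $\nu$, the law of $I_t$ would be a known vector, bounded entrywise by $4w/w(U)$. Here $w(U)=\sum_{j\in U}w_j$.*

The weights are updated with the regularizer
$$\psi(w)=\frac1\eta\sum_jw_j\ln w_j-\lambda\sum_j\ln w_j,\qquad \eta=\frac1{Q\sqrt{\Gamma T}},\qquad\lambda=10^5KQ^2\Lambda^4B.$$
Adding a logarithmic barrier to the entropy for stability is due to Bubeck et al. (2018).

> **Algorithm 2: Duel-and-Bet.** Run two separate copies, one on odd epochs and one on even epochs, each starting from uniform $w$. In each epoch:
> 1. Form the groups. Select at most one test, giving each test of $U$ probability $\theta_U=w(U)/(8Q)$.
> 2. If a test of $U$ is selected, run it. Set $\hat\ell_t=y_t/\theta_U$ on $U$ and zero elsewhere, and let $\hat L_t=\sum_{r\le t}\hat\ell_r$. Draw each bet from $\nu-3b_t$, where
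> $$b_t(i)=\frac2{\theta_U}\sum_{j\in U}h_j\hat L_{t-1}(j)M_t(j,i),\qquad h_j=\min\{\eta w_j,\ w_j^2/\lambda\}.$$
> 3. If no test is selected, set $\hat\ell_t=0$ and draw $I_t$ proportionally to $w-\mu_t$. Here $\mu_t$ is the sum of the laws in Lemma 4(4), weighted by the probabilities of the tests.
> 4. Replace $w$ by the minimizer of $\langle v,\hat L_B\rangle+D_\psi(v,w)$ over distributions $v$ with entries at least $1/(KT)$. Here $D_\psi$ is the Bregman divergence.

**Theorem 5.** *Under (a1)–(a3), use Algorithm 1 if $\tau<\max\{6,\epsilon^{-1/2}\}$ and Algorithm 2 otherwise. On every fixed loss sequence, the regret is*
$$\mathcal O\Big(\sqrt{\Gamma T}\,\ln^3(KT)+\tau(K/\epsilon)^{10}\ln^6(KT)\Big).$$

The proof is in Appendix E, and the following consequences are proved in Appendix F.

**Corollary 5.1.** *Let all $p_{ij}=\epsilon$ and let the environment be oblivious.*

1. *For every nominal graph and every $T\ge\tau^2(K/\epsilon)^{20}$, the minimax regret is $\tilde\Theta(\sqrt{\Gamma T})$.*
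2. *For all $1\le\tau\le T$, it is $\tilde\Theta(\sqrt T+\tau)$, with constants depending only on $K$ and $\epsilon$.*

**Comparison with Ghari and Shen (2021) and Esposito et al. (2022).** At $\tau=1$, $\Gamma$ is of order $\alpha/\epsilon$, which recovers their rate. For $\tau\ge1/\epsilon$, it is of order $\beta+\epsilon^{-2}$. Therefore neither the earlier upper bound nor the earlier lower bound extends to ergodic edges with the same probabilities.

## 5 Examples

The table gives the minimax regret for long horizons, up to logarithmic factors. All $p_{ij}$ equal $\epsilon$, $1/\epsilon$ is an integer, and $n\ge\epsilon^{-2}$.

| Nominal graph | $\tau=1$ | $\tau\ge1/\epsilon$, oblivious | $\tau\ge1/\epsilon$, reactive |
|---|---|---|---|
| Complete | $\sqrt{T/\epsilon}$ | $\sqrt T/\epsilon$ | $\sqrt{\tau T/\epsilon}$ |
| $n$ isolated self-loops | $\sqrt{nT/\epsilon}$ | $\sqrt{nT}$ | $\sqrt{(n+\tau)T/\epsilon}$ |
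| $n$ disjoint cliques of size $1/\epsilon$ | $\sqrt{nT/\epsilon}$ | $\sqrt{nT/\epsilon}$ | $\sqrt{(n+\tau)T/\epsilon}$ |

In the second row, edges that are off almost all the time are as useful as perfectly reliable ones. The last two rows have the same independence number, so that number no longer determines the oblivious rate.

The rate need not be monotone in $\tau$ either. For $1/\epsilon$ isolated self-loops, $\Gamma$ has order $\epsilon^{-2}$ at both $\tau=1$ and $\tau=1/\epsilon$, but order $\epsilon^{-5/3}$ at $\tau=\epsilon^{-2/3}$.

## 6 Conclusion

This paper determined the long-horizon minimax regret with Markovian edges, up to logarithmic factors, for every nominal graph and for both reactive and oblivious environments. The lower bounds also hold when the probabilities are unknown. The algorithms require them to be known, and the polynomial threshold on $T$ is large and has not been optimized. Matching upper bounds for unknown probabilities, and sharp rates at short horizons, remain open.

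## References

- N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.
- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
- S. Bubeck, M. B. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- S. Chakraborty, A. K. Rege, C. Monteleoni and L. Chen. Flickering multi-armed bandits. arXiv:2602.17315, 2026.
- A. Cohen, T. Hazan and T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- J. Duchi, A. Agarwal, M. Johansson and M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.
- E. Esposito, F. Fusco, D. van der Hoeven and N. Cesa-Bianchi. Learning on the edge: Online learning with stochastic feedback graphs. *NeurIPS*, 2022.
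- J. F. Fink and M. S. Jacobson. On $n$-domination, $n$-dependence and forbidden subgraphs. In *Graph Theory with Applications to Algorithms and Computer Science*, 1985.
- P. M. Ghari and Y. Shen. Online learning with uncertain feedback graphs. arXiv:2106.08441, 2021.
- E. N. Gilbert. Capacity of a burst-noise channel. *Bell Syst. Tech. J.*, 1960.
- T. Kocák, G. Neu and M. Valko. Online learning with Erdős–Rényi side-observation graphs. *UAI*, 2016.
- S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.
- M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
- M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

## Appendix A: Proof of Theorem 1

**Upper bound.** By (2), the estimates are conditionally unbiased. They are nonnegative, and $w_t\le2\pi_t$. The standard exponential-weights inequality therefore bounds the regret by
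$$\frac{\ln K}\eta+\eta\sum_t\mathbb E\sum_j\frac{\pi_{j,t}}{q_{j,t}}+\frac12 .$$

First consider the experts last chosen fewer than $\tau$ rounds ago. Their values of $\delta$ are distinct. Using only their self-loops in (2), they contribute at most $2\tau(1+\ln K)/\epsilon$ to the inner sum.

For the other experts, use Lemma 5 of Alon et al. (2015). It concerns a directed graph with at most $K$ vertices and independence number at most $\alpha$, and weights $\pi_j\ge\theta$ of total at most one, where $0<\theta<1/2$. It gives
$$\sum_j\frac{\pi_j}{\pi_j+\sum_{i\ne j,\,i\to j}\pi_i}\le4\alpha\ln\frac{4K}\theta .$$
Apply it to the subgraph induced by these experts, on whose edges $p_{ij,t}\ge\epsilon/2$. They contribute at most $8\alpha\ln(8K^2T)/\epsilon$. Substituting $\eta$ proves the bound.

**Facts used in both lower bounds.** Let all $p_{ij}=\epsilon$. For any edge and any $D\le\tau$ consecutive rounds,
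$$\Pr(\text{on at least once})\le2\epsilon,\qquad\Pr(\text{always off})\ge(1-\epsilon)^2\ge\tfrac14. \tag{6}$$

Given a set $S$, call round $t$ a *discovery* if $I_t\in S$ and the current draw of its self-loop is inspected for the first time and equals one. In each round, reveal first the redraw indicators, then the learner's choice, then the inspected states. An uninspected draw is independent of everything revealed. Hence a discovery has conditional probability at most $\epsilon$. Each round's redraw indicators are likewise independent of everything revealed before.

**Lower bound.** Let $S$ be either a pair of experts or an independent set, with $n=|S|\ge2$. Let $D=\lfloor\tau\rfloor$. Experts outside $S$ have loss one. Call $j\in S$ *hidden* if its loss was not observed in the preceding $D$ rounds.

Under $P_0$, the losses in $S$ are independent fair bits. Under $P_j$, the bit of $j$ has mean $1/2-\Delta$ whenever $j$ is hidden, where $\Delta\le1/4$.

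Let $N_{\rm out}$ count the plays outside $S$. The regret under $P_0$ is $\mathbb E_0N_{\rm out}/2$. Since $T\ge(K\tau/\epsilon)^3$, the claim follows unless
$$\mathbb E_0N_{\rm out}\le10^{-4}\,\epsilon T/(K\tau),$$
which we now assume.

Let $H_j$ count the rounds in which $j$ is hidden and not chosen. The regret under $P_j$ is at least $\Delta\,\mathbb E_jH_j$.

Form $\lfloor n/2\rfloor\ge n/3$ disjoint pairs in $S$. At most four edges from $S$ enter a pair. By (6), all of them were off in the preceding $D$ rounds with probability at least $4^{-4}$. If there was also no play outside $S$ in those rounds, both members are hidden, and at least one is not chosen. Thus
$$\frac1n\sum_j\mathbb E_0H_j\ge\frac13\big(4^{-4}T-D\,\mathbb E_0N_{\rm out}\big)\ge\frac T{1000}.$$

Let $O_j$ count the observations of $j$ made while it is hidden. For the laws of the learner's history, the chain rule gives $\mathrm{KL}(P_0\|P_j)\le4\Delta^2\mathbb E_0O_j$. Plays outside $S$ contribute at most $\epsilon T/\tau$ to $\sum_j\mathbb E_0O_j$. Hidden observations of one expert are more than $D$ rounds apart. This gives $\sum_j\mathbb E_0O_j\le\iota T$, with $\iota$ as follows for an absolute constant $C$.

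- For a pair, apply (6) to blocks of $D$ rounds. One can take $\iota=C\epsilon/\tau$.
- For an independent set, there are at most $\epsilon T$ discoveries in expectation. Each yields at most $1+\tau/D\le3$ hidden observations in expectation before its loop is redrawn. One can take $\iota=C\epsilon$.

Choose $\Delta=c\sqrt{n/(\iota T)}$ with a small absolute constant $c$. The inequalities of Pinsker and Jensen give $n^{-1}\sum_j\mathbb E_jH_j\ge T/2000$. The regret is therefore $\Omega(\sqrt{nT/\iota})$ under some $P_j$.

A pair gives $\sqrt{\tau T/\epsilon}$, which suffices if $\alpha=1$. If $\alpha\ge2$, a largest independent set also gives $\sqrt{\alpha T/\epsilon}$. ∎

## Appendix B: Proof of Theorem 2

Fix $S\subseteq\mathcal V$ with $n=|S|\ge2$, and cut time into blocks of $D$ rounds. A block is *clean* if only experts of $S$ are played in it. Its *score* is:

- zero, if no expert of $S$ is observed in it;
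- one, if exactly one expert of $S$ is observed, however often;
- the total number of observations of experts in $S$, otherwise.

**Lemma 6.** *Suppose that $\mathbb E[\text{score}\cdot\mathbb 1\{\text{clean}\}]\le\iota D$ for every block, learner and fixed loss sequence. If $T\ge\max\{D,\ n/\iota,\ nK^2D^2/\iota^3\}$, then every learner has regret $\Omega(\sqrt{nT/\iota})$ on some fixed loss sequence.*

*Proof.* It suffices to use random losses independent of the edges. Put $\sigma=1/20$ and $\Delta=\frac\sigma4\sqrt{n/(\iota T)}\le1/8$. Draw independent standard Gaussians: one $Z$ for each block, and one $\zeta_t(i)$ for each round and expert.

Experts outside $S$ have loss one. Under $P_j$, the loss of $i\in S$ is
$$\tfrac12+\sigma\big(Z+\zeta_t(i)\big)-\Delta\mathbb 1\{i=j\},$$
clipped to $[1/4,3/4]$. Under $P_0$ the last term is absent. We may reveal the unclipped values to the learner.

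*Regret.* Given $Z$ and the past, the unshifted losses of all experts in $S$ have the same mean. This mean is at most $3/4$ and has expectation $1/2$. So the regret under $P_0$ is at least $\mathbb E_0N_{\rm out}/4$.

If $\mathbb E_0N_{\rm out}\ge\iota T/(KD)$, the condition on $T$ finishes the proof. Assume otherwise. There are at most $2T/D$ blocks, each with score at most $KD$. Hence the expected total score under $P_0$ is at most $3\iota T$.

The shift lowers the clipped loss of $j$ by an amount in $[0,\Delta]$. The amount equals $\Delta$ when $\sigma|Z+\zeta_t(j)|\le1/8$, which has probability at least $0.9$. If $T_j$ counts the plays of $j$, the regret under $P_j$ is therefore at least
$$\Delta\,(0.9\,T-\mathbb E_jT_j). \tag{7}$$

*Information.* Condition on the edge trajectories and the learner's random seed. List the observations of $S$ in a block one at a time. Suppose that $k$ have been made, of which $k_j$ concern $j$. Let $e\in\{0,1\}$ indicate whether the next one concerns $j$.

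Under both $P_0$ and $P_j$, the next value is conditionally Gaussian with variance $\sigma^2(k+2)/(k+1)$. Its two conditional means differ by $\Delta(e-k_j/(k+1))$. Its contribution to the divergence is thus
$$\frac{\Delta^2}{2\sigma^2}\cdot\frac{k+1}{k+2}\Big(e-\frac{k_j}{k+1}\Big)^2.$$
This is exactly the increment of $\frac{\Delta^2}{2\sigma^2}\big(k_j-\frac{k_j^2}{k+1}\big)$, so the contributions telescope within the block.

At the end of the block, $\sum_j\big(k_j-\frac{k_j^2}{k+1}\big)$ is at most $k$. It equals $k/(k+1)$ if only one expert was observed. Hence it is at most the score, and the chain rule gives
$$\frac1n\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{\Delta^2}{2\sigma^2}\cdot\frac{3\iota T}n=\frac3{32}.$$
By Pinsker's inequality, $n^{-1}\sum_j\mathbb E_jT_j\le T/2+T\sqrt{3/64}\le0.72\,T$. Averaging (7) over $j$ proves the lemma. ∎

The lemma is now applied three times. Each time $D\le1/\epsilon$ and $\iota\ge\epsilon^2$, so $T\ge K^3/\epsilon^8$ suffices.

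**The term $\beta$.** Take a set $S$ attaining $\beta$, and $D=1$. Note that $\beta\ge2$, since $\epsilon\le1/2$. For $i\in S$, the number $Y_i$ of working edges from $i$ into $S$ is binomial with mean at most one. Thus $\mathbb Ee^{Y_i}\le e^2$ and $\mathbb E\max_iY_i\le2+\ln K$. We may take $\iota=2+\ln K$.

**The term $m/\epsilon$.** Take any two experts, and $D=\lfloor m\rfloor$. By (6), each of them has a working edge from $S$ during the block with probability at most $4\epsilon$. The two events are independent. The expected clean score is at most $8\epsilon+16\epsilon^2\cdot2D\le40\epsilon$. We may take $\iota=40\epsilon/D$.

**The middle term.** It is at most $m/\epsilon$ if $\alpha=1$, and at most $\beta$ if $\tau>1/\epsilon$. So assume $\alpha\ge2$ and $m=\tau$. Take a largest independent set $S$, and $D=\lfloor\tau\rfloor$.

Consider the block starting at $t_0$. For $t<t_0+D$, let $\mathcal A_t$ be the event that round $t$ is a discovery and that the discovered loop is not redrawn in rounds $t+1,\dots,t_0$. Put $\kappa_t=(1-1/\tau)^{\max\{t_0-t,0\}}$, so that $\sum_t\kappa_t\le2\tau$. Revealing the variables in the order of Appendix A gives, for $t<t'$,
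$$\Pr(\mathcal A_t)\le\epsilon\kappa_t,\qquad\Pr\big(\mathcal A_t\cap\mathcal A_{t'}\cap\{I_t\ne I_{t'}\}\big)\le\epsilon^2\kappa_t\kappa_{t'}.$$

In a clean block, an expert $j\in S$ can be observed only through its own loop. If it is, then $\mathcal A_t$ holds with $I_t=j$, where $t$ is the first inspection of that draw. So the block is clean with some expert observed with probability at most $2\epsilon\tau$. It is clean with at least two observed with probability at most $2\epsilon^2\tau^2$.

A clean block has at most $D$ observations of $S$. Its expected score is therefore at most $2\epsilon\tau+2\epsilon^2\tau^2D$, and we may take $\iota=4(\epsilon+\epsilon^2\tau^2)$.

The largest of the three bounds is $\Omega(\sqrt{\Gamma T/\ln K})$. ∎

## Appendix C: Proof of Lemma 3

Let $F_1$ consist of the loops in $W$. For $k\ge2$, let $F_k$ be a maximal set of edges within $W$ with in-degrees at most $k$ and out-degrees at most $4k$. Let $d+1$ be the first $k$ for which fewer than $|W|/4$ vertices have in-degree $k$ in $F_k$. Then $1\le d\le|W|$. Let $U_0$ be the set of vertices with in-degree $d$ in $F_d$, and let $F$ be the edges of $F_d$ entering $U_0$.

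It remains to prove (3). Since $|F_{d+1}|\le(d+1)|W|$, at most $|W|/4$ vertices have out-degree $4(d+1)$ in $F_{d+1}$. So the set $W'$ of vertices that reach neither degree limit has size at least $|W|/2$.

By maximality, $F_{d+1}$ contains every edge within $W'$. Thus $W'$ spans at most $(d-1)|W'|$ edges other than loops. Turán's theorem gives $\alpha\ge|W'|/(2d-1)$, which proves the first inequality.

Now keep each vertex of $W'$ independently with probability $\rho=\min\{1,1/(4d\epsilon)\}$. Delete every kept vertex that has more than $1/\epsilon$ kept out-neighbors. Such a vertex has more than $1/(2\epsilon)$ kept out-neighbors besides itself. So the expected number of deletions is at most $2\epsilon\rho^2d|W'|\le\rho|W'|/2$. Hence $\beta\ge\rho|W|/4$, which proves the second inequality. ∎

## Appendix D: Proof of Lemma 4

In Steps 1 and 2, condition on the dueling sets, on $\phi$, and on the earlier $\xi$'s. This fixes the rounds that each tracker has controlled.

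**Step 1: trackers.** We show that every tracker satisfies $\mathbb Eu_t(j)=1$ and $0\le u_t(j)\le\Lambda$, and we bound its second moments.

For the fixed tracker, stationarity gives the mean, and
$$u_t(j)\le K/\epsilon,\qquad\mathbb E\|u_t\|_A^2\le|A|/\epsilon,\qquad\mathbb E\bar u_t^2\le1/\epsilon. \tag{8}$$

For the fresh tracker, $c_t\equiv1$. Its inspected loops have distinct values of $\delta$, so (2) gives
$$\mathbb E\bar u_t^2\le\mathbb E\|u_t\|_A^2=\mathbb E\sum_{j\in A}\frac1{p_{jj,t}}\le\frac2\epsilon\big(|A|+\tau(1+\ln|A|)\big). \tag{9}$$
It is used only when $\tau<1/\epsilon$, so $u_t(j)\le2K\tau/\epsilon\le\Lambda$.

For the searching tracker, put $x=sd\epsilon$. Its list is independent of the edges, and distinct experts have disjoint outgoing edges. Given the list, the $4ds$ marks are therefore independent $\mathrm{Ber}(\epsilon)$ variables. It follows that $J$ is uniform on $W$, that $\mathbb EN=4x$, and that $\mathbb EN^2\le4x+16x^2$.

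At most $3s\le\tau/2$ rounds separate marking from use, so $r_t(j)\ge1/2$. Since $N\le4ds$, this gives $u_t(j)\le8K/\epsilon$.

Given the data of this search, a marked edge is on at time $t$ with probability $r_t(j)$. Averaging over the selection of $J$ cancels the factor $N/N_J$ in (4). Thus
$$\mathbb Eu_t(j)=\frac{|W|}x\,\mathbb E\big[\#\text{marked edges entering }j\big]=\frac{|W|}x\cdot d\cdot\frac s{|W|}\cdot\epsilon=1.$$

Since $|A|\ge|W|/12$, we have $\bar u_t\lesssim N/x$. When $N>0$ we also have $\|u_t\|_A^2\lesssim|W|N^2/(x^2N_J)$. The average of $N^2/N_J$ over the selection of $J$ is $N\cdot\#\{i:N_i>0\}$, which is at most $N\min\{N,s\}$. Hence
$$\mathbb E\bar u_t^2\lesssim1+\frac1x,\qquad\mathbb E\|u_t\|_A^2\lesssim|W|\min\Big\{1+\frac1x,\ \frac1{d\epsilon}\Big\}. \tag{10}$$

In all cases $\mathbb Ec_t(j)=1$. By Jensen's inequality, the bounds on $u_t$ also hold for $c_t$.

**Step 2: duels.** The two trackers use disjoint sets of edges and independent private randomness. Hence the first record together with $u_t$ is independent of the second record together with $u'_t$. By (5),
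$$\mathbb E[y_t(j)\mid\mathcal F_{t-1}]=\frac{c_t(j)}{|A'|}\sum_{i\in A'}c'_t(i)\big(\ell_t(j)-\ell_t(i)\big).$$
The right side is linear in $\ell_t$, has known coefficients, and vanishes on constant vectors. Allowing for the factor $4$ in the inner test, this proves property 2.

Independence gives $\mathbb E[c_t(j)c'_t(i)]=1$, so $\mathbb Ey_t(j)=\ell_t(j)-\ell_t(A')$ in active rounds. For the outer test, average over $j'$ and $i$. For the segmented inner test, note that each round is active for exactly one value of $\phi$. This proves property 1.

Independence also gives
$$\mathbb E\|y_t\|_A^2\le3\,\mathbb E(\bar c'_t)^2\,\mathbb E\|u_t\|_A^2+3\,\mathbb E\|c_t\|_A^2\,\mathbb E(\bar u'_t)^2. \tag{11}$$

**Step 3: second moments.** For the outer test, (11) is $\mathcal O(\tau/\epsilon)$ with fresh trackers and $\mathcal O(\epsilon^{-2})$ with fixed ones. In either case it is $\mathcal O(m/\epsilon)$. For an inner test with fresh trackers, (9) and $c_t\equiv1$ give $\mathcal O((m/\epsilon)\ln K)$.

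Now consider a segmented inner test. By (8), its first two segments contribute $\mathcal O(sK/\epsilon^2)=\mathcal O(B)$ in total. By (10), each later round contributes at most a constant times
$$V=|W|\min\Big\{1+\frac1x,\ \frac1{d\epsilon}\Big\}\Big(1+\frac1x\Big).$$

If $d\epsilon\ge1$, then $x\ge1$ and $V\lesssim|W|/(d\epsilon)\lesssim\beta$ by (3). If $d\epsilon<1$, then (3) gives $V\lesssim\beta+|W|/x^2$, and two cases remain.

- If $s=\lfloor\tau/6\rfloor$, then (3) gives $|W|/x^2\lesssim\alpha/(\epsilon\tau)^2\le\alpha/(\epsilon m)^2$. This is at most $2\Gamma$, because $\tau\ge\epsilon^{-1/2}$ implies $(\epsilon m)^2\ge\epsilon$.
- Otherwise $s=|W|\le\tau$. Since the test is segmented, $\tau\ge1/\epsilon$. Then $|W|/x^2\le\epsilon^{-2}=m/\epsilon$.

This proves property 3.

**Step 4: law of the play.** With bets drawn from $\nu$, the law of $I_t$ is a known mixture of $w$ and the uniform laws on $W$, $U$ and $U'$. Each of these three sets lies in $W$ and has size at least $|U|/2$. Every $i\in W$ has $w_i\ge w(U)/(2|U|)$, because $W$ lies in one level. Hence each component is at most $4w/w(U)$, which proves property 4. ∎

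## Appendix E: Proof of Theorem 5

If $\tau<\max\{6,\epsilon^{-1/2}\}$, then $m\ge\tau/3$ and $(\epsilon m)^2\lesssim\epsilon$. Thus $(\alpha+\tau)/\epsilon\lesssim\Gamma$, and Theorem 1 applies.

For Algorithm 2 we may assume $T\ge B$, since otherwise the bound is trivial. Pad the last epoch with zero losses. It suffices to bound the regret of one copy on its own epochs.

**Step 1: independent epochs.** Attach to every edge and round an independent redraw indicator and candidate value. Modify the process by forcing a redraw in the first round of each epoch of the other copy. The trajectories in the epochs of our copy become independent and stationary.

The two processes agree on our copy's epochs if every edge has a genuine redraw in every epoch of the other copy. This fails with probability at most $K^2Te^{-B/\tau}\le1/T$. At an additive cost of one, we may therefore use the modified process. Lemma 4 then applies conditionally on the copy's earlier epochs. Steps 2 and 3 are conditional on them.

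**Step 2: the play is well defined.** The tests have total probability at most $1/(4Q)$. There are at most $2Q$ of them. By property 4, each contributes at most $w/(2Q)$ to $\mu_t$, so $\mu_t\le w$.

The vector $b_t$ is supported on the dueling experts. Its entries sum to zero, because $M_t\mathbf 1=0$. Since $\sum_{j\in U}w_j^2\le w(U)^2=64Q^2\theta_U^2$, property 2 gives
$$3|b_t(i)|\le\frac{6\cdot64Q^2\cdot(12\Lambda^2)^2B}\lambda\le\frac1K.$$
So $\nu-3b_t$ is a distribution. The same bounds give
$$w_j|\hat L_B(j)|\le96\,Q\Lambda^2B\le\lambda/2. \tag{12}$$

**Step 3: the bets cancel the cross terms.** Property 1 gives
$$\mathbb E\hat\ell_t=\ell_t-\langle w,\ell_t\rangle\mathbf 1. \tag{13}$$

Set $b_t=0$ when no test is run. If every bet were drawn from $\nu$, the law of $I_t$ would be $\mu_t+(w-\mu_t)=w$. Bets do not affect the trackers, and an active round is a bet with probability $1/3$. Since $\ell_t$ is fixed,
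$$\mathbb E\ell_t(I_t)=\langle w,\ell_t\rangle-\mathbb E\langle b_t,\ell_t\rangle.$$
By property 2,
$$\mathbb E\langle b_t,\ell_t\rangle=2\,\mathbb E\sum_jh_j\hat L_{t-1}(j)\hat\ell_t(j).$$
Sum over $t$, using $2\sum_t\hat L_{t-1}(j)\hat\ell_t(j)=\hat L_B(j)^2-\sum_t\hat\ell_t(j)^2$. This gives
$$\mathbb E\sum_t\ell_t(I_t)=\sum_t\langle w,\ell_t\rangle-\mathbb E\sum_jh_j\hat L_B(j)^2+\mathbb E\sum_{t,j}h_j\hat\ell_t(j)^2. \tag{14}$$

On a group $U$ we have $h_j\le2\eta\,w(U)/|U|$. Property 3 therefore yields
$$\mathbb E\sum_{t,j}h_j\hat\ell_t(j)^2\le\sum_{\text{tests}}\frac{2\eta\,w(U)}{\theta_U}\sum_t\mathbb E\|y_t\|_U^2\lesssim\eta\,Q^2B\,\Gamma\ln K. \tag{15}$$

**Step 4: mirror descent.** Let $w^+$ be the updated distribution, and let $v$ be any feasible distribution. The optimality condition for $w^+$ gives
$$\langle w-v,\hat L_B\rangle\le D_\psi(v,w)-D_\psi(v,w^+)+\langle w-w^+,\hat L_B\rangle-D_\psi(w^+,w).$$
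Bound the last two terms coordinate by coordinate, maximizing over $w_j^+>0$. Write $g=\hat L_B(j)$.

- If $w_j\ge\eta\lambda$, then $|\eta g|\le1/2$ by (12). Keeping only the entropy part of the divergence gives $\frac{w_j}\eta(e^{-\eta g}-1+\eta g)\le\eta w_jg^2$.
- Otherwise, put $z=w_jg/\lambda$, so that $|z|\le1/2$. Keeping only the barrier gives $\lambda(z-\ln(1+z))\le w_j^2g^2/\lambda$.

In both cases the bound is $h_jg^2$. Its sum over $j$ cancels the negative term in (14). Together with (13) and (15), this gives
$$\mathbb E\sum_t\big(\ell_t(I_t)-\langle v,\ell_t\rangle\big)\le D_\psi(v,w)-\mathbb ED_\psi(v,w^+)+\mathcal O(\eta\,Q^2B\,\Gamma\ln K).$$

To compete with expert $j$, take $v=(1-\frac1T)e_j+\frac1{KT}\mathbf 1$, which costs at most one in total. Its divergence from the uniform distribution is at most $(\ln K)/\eta+\lambda K\ln T$. Summing over the epochs bounds the regret by
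$$\mathcal O\Big(\frac{\ln K}\eta+\eta\,Q^2\Gamma T\ln K+\lambda K\ln T\Big).$$
Finally, $Q\lesssim\ln^2(KT)$ and $B\lesssim\tau K^2\epsilon^{-2}\ln(KT)$. Substituting $\eta$ and $\lambda$ proves the theorem. ∎

## Appendix F: Proof of Corollary 5.1

Part 1 combines Theorems 2 and 5, since $\tau(K/\epsilon)^{10}\le\sqrt T$.

For part 2, note that $1\le\Gamma\le2K/\epsilon+\epsilon^{-2}$ for every $\tau$. Theorem 5 gives the upper bound. Theorem 2 gives the lower bound $\sqrt T$ once $T$ exceeds a constant depending on $K$ and $\epsilon$.

It remains to prove a lower bound of order $\tau$, which also covers bounded $T$. Let $D=\lfloor\tau\rfloor$. Draw one fair bit and give it to expert 1 as its loss in each of the first $D$ rounds. All other losses equal $1/2$. One expert is optimal in every round, so the regret is nonnegative in every realization.

By (6), all edges entering expert 1 are off in the first $D$ rounds with probability at least $4^{-K}$. On this event, the learner's choices in those rounds are independent of the bit, and its expected regret in each of them is $1/4$. The minimax regret is therefore at least $4^{-K-1}\lfloor\tau\rfloor$. ∎
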